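# Tight Round Bounds for Parallel Wavelet Tree Queries

Claude

*Autonomous unpublished manuscript*

Parallel algorithms for wavelet tree construction output one bitmap per node, each with its own rank/select structure. We determine how far $P$ processors can speed up a single query on such an output, for a sequence of length $n$ over $\sigma\le n$ symbols. We allow each level to be replaced by a data structure of any size computed from that level, and we allow an arbitrary $r$-bit index across levels. For $r\le n^{1-\epsilon}$, access and select require $\Omega(\log\sigma)$ depth even with $2^{\sqrt{\log n}}$ processors, so the sequential traversal is already optimal. For $\sigma\ge16$, $P\ge\log^4n$ and $r+1\le n/P^{50}$, we prove matching upper and lower bounds on the number of rounds of memory reads for access, rank and select. The three bounds are different. We also extend the lower bounds to variants of the wavelet tree.

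## 1 Introduction

The *wavelet tree* of Grossi et al. [15] stores a sequence in $\log\sigma$ levels of bitmaps, and answers access, rank and select queries by visiting the levels one after another. It is a standard component of compressed text indexes and of geometric data structures [19]. Shun [21] showed that its construction need not proceed in this order. His sortWT algorithm builds all levels at once, and the rank/select structure of each bitmap is then computed from that bitmap alone, in $O(\log n)$ depth. For queries, he notes that different ones can run concurrently. A single query still has depth $\Theta(\log\sigma)$, which for large alphabets is as much as building the whole tree. One might hope to reduce this by giving the query more processors and having the construction attach better structures to the bitmaps.

In this paper, we determine how much these two changes can gain. We let the construction compute anything from each level separately, and also $r$ bits from the entire input. A query may read $P$ words in each round. Write

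$$L=\log\sigma,\qquad \Delta=\frac n{r+1},\qquad \mu=\frac{\log\Delta}{\log P},\qquad \lambda=\left\lceil\frac{\log\sigma}{\log P}\right\rceil .$$

For $16\le\sigma\le n$, $P\ge\log^4n$ and $\Delta\ge P^{50}$, we show that the optimal number of rounds is as follows.

| Query | Rounds | For $\sigma=n^{\Theta(1)}$ and $r\le n^{1-\epsilon}$ |
|---|---|---|
| rank | $\Theta(\min\{L,\ \mu\})$ | $\Theta(\log n/\log P)$ |
| access | $\Theta(\min\{L,\ \mu\lambda\})$ | $\Theta(\min\{\log n,\ \log^2n/\log^2P\})$ |
| select | $\Theta(\min\{L,\ \mu(\mu+\lambda)\})$ | $\Theta(\min\{\log n,\ \log^2n/\log^2P\})$ |

The lower bounds allow randomization and apply to the depth of any PRAM algorithm. The upper bounds are deterministic and use the usual rank/select structures. They count rounds of memory reads and do not charge for local computation.

In particular, on the output of [21], access and select have depth $\Omega(\log\sigma)$ whenever their work is at most $2^{\sqrt{\log n}}$. No improvement to the per-node structures changes this. For polynomial alphabets the threshold is sharp, since $o(\log\sigma)$ rounds suffice once $\log P=\omega(\sqrt{\log n})$. With polylogarithmic work, the $\Omega(\log\sigma)$ bound survives an index of $n/2^{\Omega((\log\log n)^2)}$ bits. These bounds limit what a construction can deliver, whatever its running time. They are not bounds on that running time. We finish by considering wavelet matrices, multiary wavelet trees and Huffman-shaped wavelet trees.

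## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$, take logarithms in base 2, and assume that $n$ is sufficiently large. Words have $w=\Theta(\log n)$ bits. The input is a sequence $S\in[\sigma]^n$. The query $\mathsf{access}(S,i)$ asks for $S[i]$, $\mathsf{rank}_c(S,i)$ for the number of $c$'s in $S[0..i]$, and $\mathsf{select}_c(S,j)$ for the position of the $j$'th $c$. We take $\sigma=2^L$. Other alphabet sizes can be rounded down for the lower bounds and up for the upper bounds. Throughout, we assume

$$16\le\sigma\le n,\qquad P\ge\log^4n,\qquad \Delta=n/(r+1)\ge P^{50}.\tag{1}$$

A *node* on level $l$ is a string $v$ of $l$ bits. Its positions are the symbols of $S$ with prefix $v$, in their original order. If $l<L$, its *bitmap* lists the next bit of each of these symbols. Conversely, any choice of bitmaps defines a sequence, provided that the lengths of the two children of each node equal its numbers of 0's and 1's. Appending fixed symbols to $S$ appends fixed bits to the bitmaps, so a hard instance may be shorter than $n$.

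A *level-local structure with an $r$-bit index* has one array of words per level. The array may have any length, and is an arbitrary function of the bitmaps on that level and the lengths of all nodes. The *index* is a string of $r$ bits that is an arbitrary function of $S$. The *standard wavelet tree* stores the bitmaps, their constant-time rank/select structures [7, 16] and the node offsets. Laid out level by level, it is level-local with $r=0$.

A query algorithm proceeds in *rounds*. In each round it reads at most $P$ words, at addresses that depend on the query and on earlier rounds. In the lower bounds it knows the index and the node lengths for free, and it need only be correct with probability $2/3$ on each input and query. A PRAM algorithm with $P$ processors, or with work $P$, uses no more rounds than its depth.

We denote entropy by $H$. By Pinsker's inequality, a random variable $X\in[q]$ is within total variation distance $\sqrt{\log q-H(X)}$ of uniform.

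## 3 Related Work

Fuentes-Sepúlveda et al. [12] observed that the levels can be built independently, and studied batches of queries. Shun [21] reduced the construction depth to polylogarithmic. He later reduced the work [22], using the packed sequential algorithms of [2, 18]. These algorithms all output the standard wavelet tree.

Ceregini et al. [5] speed up a single rank query by approximating its positions on all levels and prefetching them. They analyze how the errors accumulate and suggest a hierarchy of predictors. Our rank algorithm iterates their idea. Our lower bounds show that this is optimal, and limit what any such method can do for access and select.

Tamassia and Vitter [23] search a root-to-leaf path of a balanced fractional cascaded tree in $O(\log n/\log P)$ time, whether the path is given in advance or found during the search. These two cases are analogous to rank and access. Their preprocessing links different levels. We show that the cases separate when such information is limited.

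Liu et al. [17] study rounds of parallel cell probes for nearest neighbor search. We know of no earlier lower bound on the rounds of a wavelet tree query. Some other sequence representations answer queries in $O(\log\log\sigma)$ sequential time [3, 14]. They are not level-local, and our bounds do not apply to them.

Our proof adapts the pointer chasing argument of Nisan and Wigderson [20], and removes the index by the multi-instance method of Aaronson [1] and Chung et al. [6]. The new ingredient is an embedding of long pointer chains into a wavelet tree, whose levels can only move positions monotonically.

## 4 Lower Bounds for Parallel Queries

We first describe a kind of pointer chain that no algorithm can shortcut, and then build one for each query. Let $q=2^{\lceil3\log P\rceil}$.

**Chains.** A *chain of length* $N\le L$ assigns a sequence $S(f)$ to every tuple $f=(f_1,\dots,f_N)$ of *tables* $f_s:A_s\to[q]$, where the $A_s$ are fixed finite sets. It also has a distribution on queries $x$, independent of $f$, and address functions $\alpha_s$. These define *pointers*

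$$p_s=f_s\big(\alpha_s(x,p_1,\dots,p_{s-1})\big),\qquad s=1,\dots,N.$$

We require four properties.

- **(a)** The node lengths do not depend on $f$, and the bitmaps on each level depend on at most one table.
- **(b)** For $s\ge2$, the function $\alpha_s$ is injective in $p_{s-1}$ when its other arguments are fixed.
- **(c)** For every $f$, $s$ and $a\in A_s$, we have $\Pr_x[\alpha_s=a]\le 1/((r+1)q)$.
- **(d)** The correct answer is determined by $x,p_1,\dots,p_N$. When all of these except $p_N$ are fixed, no answer is correct for more than $q/2$ values of $p_N$.

Suppose that an algorithm answers the queries in $N-1$ rounds. Fix its random bits so that it succeeds with probability at least $2/3$ for uniform $f$ and random $x$. By padding or truncating, we may assume that it makes exactly $P$ reads in each of $N-1$ rounds, whatever index it is given.

Fix a string $z$ to be used as the index. The *record* of a query lists, for $s=1,\dots,N-1$, the words read in round $s$ followed by $p_s$, and it ends with $p_N$. It has at most $T=N(Pw+\log q)$ bits. By (a), each item is a function of a single table once $x$ and the earlier items are known. Hence the tuples $f$ consistent with a partial record form a product set. Let $J=4(r+1)$ and $D=J(T+1)$.

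**One query.** Let $f$ be uniform on a product set that contains at least a $2^{-D}$ fraction of all tuples. We show that the algorithm, using $z$, succeeds on a random $x$ with probability at most $0.55$.

Order each $A_s$, and define

$$\eta_s(a)=\log q-H\big(f_s(a)\mid f_s(a'),\ a'<a\big)\ge0 .$$

The chain rule gives $\sum_a\eta_s(a)\le D$. Since conditioning cannot increase entropy, it also gives, for every $\Gamma\subseteq A_s$,

$$|\Gamma|\log q-H(f_s|_\Gamma)\le\sum_{a\in\Gamma}\eta_s(a).\tag{2}$$

Let $\Pi_s$ consist of $x$ and the record up to and including $p_s$, with $\Pi_0=x$. Let $\delta_s$ be the expected distance from uniform of $p_{s+1}$ given $\Pi_s$. Put

$$\beta=\sqrt{\frac{T+D/(r+1)}q}=\sqrt{\frac{5T+4}q}.$$

By (2), (c), and the inequalities of Pinsker and Jensen, $\delta_0\le\sqrt{D/((r+1)q)}\le\beta$. We claim that $\delta_s\le\delta_{s-1}+\beta$ for $1\le s<N$.

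Let $V=(x,p_1,\dots,p_{s-1})$, and let $\Gamma=\{\alpha_{s+1}(V,p):p\in[q]\}$ be the set of candidates for the address in $f_{s+1}$. By (b), $|\Gamma|=q$. Applying (c) with $f_s$ replaced by each of the $q$ constant tables shows that $\Pr[a\in\Gamma]\le1/(r+1)$ for every $a$. Since $V$ is independent of $f_{s+1}$, inequality (2) gives

$$q\log q-H(f_{s+1}|_\Gamma\mid V)\le D/(r+1).$$

Let $Y$ be the words read in round $s$ from levels that depend on $f_{s+1}$. The pair $(\Pi_{s-1},Y)$ is determined by $V$ and at most $T$ further bits. Therefore

$$q\log q-H(f_{s+1}|_\Gamma\mid\Pi_{s-1},Y)\le T+D/(r+1)=q\beta^2 .$$

Let $\theta(a)\in[0,1]$ be the distance from uniform of $f_{s+1}(a)$ given $(\Pi_{s-1},Y)$. Subadditivity of entropy, followed by Pinsker and Jensen, shows that the average of $\theta$ over $\Gamma$ has expectation at most $\beta$.

Given $\Pi_{s-1}$, the tables are independent. So the distribution of $f_{s+1}$ given $\Pi_s$ equals its distribution given $(\Pi_{s-1},Y)$, and $\delta_s=\mathbb E\,\theta(\alpha_{s+1}(V,p_s))$. For the same reason, $p_s$ is independent of $Y$ given $\Pi_{s-1}$. Replacing $p_s$ by an independent uniform value thus changes this expectation by at most $\delta_{s-1}$, and turns it into the expected average over $\Gamma$. This proves the claim.

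The output is a function of $\Pi_{N-1}$, so by (d) it is correct with probability at most $1/2+N\beta$. We have $N\le\log n$, $T=O(P\log^2n)$ and $q\ge P^3$. Hence $(N\beta)^2=O(1/P)$, and the probability is at most $0.55$.

**Removing the index.** Now let $f$ be uniform, and run $J$ independent random queries using $z$. Before each query, the earlier queries and their records restrict $f$ to a product set, on which it is uniform. For fixed queries there are at most $2^{JT}$ sequences of records. So the product set ever falls below a $2^{-D}$ fraction with probability at most $2^{JT-D}=2^{-J}$. A record determines whether its query was answered correctly. It follows that all $J$ answers are correct with probability at most $0.55^J+2^{-J}\le2\cdot0.55^J$.

With the true index, Jensen's inequality shows that all $J$ answers are correct with probability at least $(2/3)^J$. A union bound over the $2^r$ strings $z$ gives $(2/3)^J\le2^{r+1}\,0.55^J$. This is false, because $J=4(r+1)$ and $((2/3)/0.55)^4>2$. We have proved the following lemma.

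**Lemma 4.1.** *Assume (1). If a query type has a chain of length $N$, then it requires at least $N$ rounds on every level-local structure with an $r$-bit index.*

**Parameters.** Set $b=q^2$, $K=\log b$, and

$$m_0=\left\lfloor\frac{\log\Delta}{6K}\right\rfloor,\qquad m=\min\{m_0,\lfloor L/4\rfloor\},\qquad F_1=\left\lceil\frac L{2(2m+K)}\right\rceil .$$

Since $6\log P\le K\le8\log P$, we have $m\ge1$ and $m_0=\Theta(\mu)$. Moreover,

$$b^{m+2}\le b^{3m_0}\le\sqrt\Delta,\qquad 2m\le L/2,\qquad (F_1-1)(2m+K)<L/2.\tag{3}$$

We also have

$$F_1m=\Omega(\min\{L,\mu\lambda\}).\tag{4}$$

This is clear if $m=\lfloor L/4\rfloor$. If $m\ge K$, then $F_1m\ge L/6$. In the remaining case $m=m_0<K$, and $F_1m\ge m_0\max\{1,L/(6K)\}$.

A *box* is a product $[b_1]\times\dots\times[b_M]$ in lexicographic order. We call its coordinates *digits*, and $b_t$ the *range* of digit $t$. Each construction specifies the bitmaps of certain *live* nodes. All unspecified bitmaps consist of 0's.

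**Access.** The idea is to pass a pointer from each digit of the position to the next, at a cost of one level per pointer. Monotonicity allows this only toward the less significant digits. When the last digit is reached, we spend $K$ levels moving it into the name of the node, and then start again.

Suppose that the positions of every live node $v$ on some level form the same box. A *shift of digit $t$* uses one level and a new table $f_s$. For a position $y$ of $v$, let $a=f_s(v,y_1,\dots,y_{t-1})$. Its bit is 0 if

$$a\le y_t<a+b_t-(q-1),$$

and 1 otherwise. The left children become the live nodes. Their positions form the box in which the range of digit $t$ is reduced by $q-1$. A position $y$ that goes left arrives with $y_t$ replaced by $y_t-a$.

A *branch* uses $K$ levels, whose bitmaps hold the successive bits of the last digit. The nonempty nodes $K$ levels below become live. The name of each contains a value of that digit, and its positions form the box with that digit deleted. These levels depend on no table.

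Let the root be the box $[b]^M$, where $M=\lfloor\log n/K\rfloor$. A *phase* shifts each of the last $m$ digits, from the most significant to the least significant. We perform $F_1$ phases, with a branch between consecutive phases. One final level holds the parity of the last digit. By (3), this takes at most $L$ levels. There are enough digits because $m+F_1-1\le\log n/(6K)+\log n/(2K)$, so this integer is at most $M$.

The query is a uniform position of the root all of whose digits lie in $[mq,\,b-mq)$. At least half of the positions qualify, since $(1-2m/q)^M\ge1/2$. Each digit is shifted at most $m$ times, and each shift lowers its value and its range by less than $q$. So the query goes left at every shift. Let $\alpha_s$ be the table address that it meets at the $s$'th shift.

Property (a) holds by construction. For (b), the digit just shifted by $p_{s-1}$ is part of $\alpha_s$, either as a digit or, after a branch, as part of the node name. For (c), fix $f$. Distinct queries occupy distinct positions on each level, and at most $b^m$ positions share an address. By (3),

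$$\Pr_x[\alpha_s=a]\le\frac{2b^m}{b^M}\le\frac{2b^{m+1}}n\le\frac{b^{m+2}}{qn}\le\frac1{(r+1)q}.$$

For (d), the symbol is determined by the query and its pointers, and its bit on the parity level alternates as $p_N$ increases. This is a chain of length $F_1m$.

**Rank.** Use a single phase of the same construction, with no parity level, and ask for $\mathsf{rank}_0$ at the same random position. The occurrences of symbol 0 in the root box are exactly the positions that always go left. The answer is therefore one more than the position of the query in the final box, which is injective in $p_m$. This is a chain of length $m=\Omega(\min\{L,\mu\})$.

**Select.** A select query moves upward, so we build the tree from the bottom. The construction has $F$ phases and a parameter $g\in\{1,b\}$.

At the start of each phase, all live nodes have the same layout. It contains disjoint *clusters* of $g$ consecutive positions, and the query lies in one of them. Initially there are $g^{F-1}$ live nodes, made up entirely of clusters. The total number $C$ of clusters is the least multiple of $g^{F-1}$ that is at least $(r+1)q$. All bits at and below these nodes are 0, so each node holds the occurrences of one symbol. The query selects one of their $Cg$ positions uniformly. Its answer is the position reached at the root.

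A phase regards each cluster as a box with $m$ digits of ranges $1,\dots,1,g$, called a *window*. Let $\varphi$ be a function with values in $[q]$ of the window (which identifies its node) and the digits before digit $t$. A *lift of digit $t$ by $\varphi$* makes each live node the left child of a new live node, as follows. In every window the range of digit $t$ grows by $q-1$, and each old position moves by adding $\varphi$ to digit $t$. Positions outside the windows keep their order relative to each other and to the windows. This map is increasing. We give the parent a 0 on its image and a 1 elsewhere.

The phase first lifts digits $1,\dots,m$ in this order, each by a new table. These lifts define the addresses and pointers of the chain. It then lifts digits $m-1,\dots,1$ in this order, each by $q-1-f_s$, where $f_s$ is the table that was used for that digit. This is uncomputation in the sense of Bennett [4]. When digit $t$ is lifted for the second time, the digits before it have the same ranges and values as the first time, so its two lifts add up to $q-1$. A query that began at $(0,\dots,0,y)$ therefore ends at

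$$(q-1,\dots,q-1,\ y+p),$$

where $p$ is the last pointer of the phase. We call the $g+q-1$ positions of this form the *exits* of the window.

Between phases, we group the live nodes into sets of $g$, and give each set a common live ancestor $\log g$ levels higher. Position $j$ of the $e$'th node in the set, for $e\in[g]$, goes to position $gj+e$ of the ancestor. For $g=1$ this does nothing. These levels depend on no table. The $g$ copies of each exit are now consecutive, and they form a cluster of the next phase. The total number of clusters is thus multiplied by $(g+q-1)/g$. After the last phase there is one live node, which is the root.

Property (a) holds by construction. For (b), an address within a phase contains the digit lifted just before. The first address of a later phase is a window, and different exits of a window lead to different windows. For (c), each address identifies a cluster at the start of its phase. At most $g$ of the $Cg$ queries lie in that cluster, and $C\ge(r+1)q$. For (d), the final position is injective in $p_N$. So we have a chain of length $Fm$, provided that it fits.

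The construction uses $F(2m-1)+(F-1)\log g$ levels. A window grows to size $(2q-1)^{m-1}(g+q-1)\le b^{m+1}$. Hence the root has length at most $b^{m+1}C^*$, where $C^*$ is the number of clusters summed over all phases. We use two settings.

- Let $g=b$ and $F=F_1$. By (3), at most $L$ levels are used and $b^{F-1}\le\sqrt n$, so $C\le(r+1)q+\sqrt n$. The number of clusters grows in total by a factor of at most $(1+1/q)^F\le2$. Thus $C^*\le2FC\le b\max\{r+1,\sqrt n\}$, and the root has length at most $\sqrt\Delta\max\{r+1,\sqrt n\}\le n$. By (4), the chain has length $\Omega(\min\{L,\mu\lambda\})$.
- Let $g=1$ and $F=\min\{m_0,\lfloor L/(2m)\rfloor\}$. At most $L$ levels are used, and $C^*\le(r+1)q^{F+1}\le(r+1)b^F$. The root has length at most $(r+1)b^{3m_0}\le n$. Either $m=\lfloor L/4\rfloor$ or $Fm\ge\min\{m_0^2,L/4\}$, so the chain has length $\Omega(\min\{L,\mu^2\})$.

Applying Lemma 4.1 to these chains yields our main theorem.

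**Theorem 4.2.** *Assume (1). On every level-local structure with an $r$-bit index, a randomized algorithm that reads $P$ words per round and errs with probability at most $1/3$ requires $\Omega(\min\{L,\mu\})$ rounds for rank, $\Omega(\min\{L,\mu\lambda\})$ rounds for access, and $\Omega(\min\{L,\mu(\mu+\lambda)\})$ rounds for select.*

Since $\mu\lambda\ge L\log\Delta/\log^2P$, access and select need $\Omega(L)$ rounds whenever (1) holds and $\log\Delta=\Omega(\log^2P)$. A lower bound for $P$ also holds for every smaller $P$. This gives the depth bounds stated in the introduction.

## 5 Parallel Query Algorithms

We now match Theorem 4.2 on the standard wavelet tree. The usual traversal takes $O(L)$ rounds, so it remains to attain the second term of each minimum. In this section, reads from the index count like all other reads. Let $k=\lfloor P^{1/4}\rfloor$ and $\Lambda=\lceil\Delta^2\rceil$.

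**The index.** In every node, including the leaves, we *mark* every $\Lambda$'th symbol, and identify a mark with its position in $S$. The index is a static dictionary with constant lookup time [11], holding three kinds of entries.

1. For every node $v$ and every dyadic interval that contains a mark of $v$, it stores the number of such marks, much as in an x-fast trie [24].
2. For every symbol $c$, it stores $\mathsf{select}_c(S,j)$ for each marked occurrence $j$.
3. The marks of $c$ cut $[n]$ into intervals, each with at most $\Lambda$ occurrences of $c$. As in Clark's structure [7], it stores $\mathsf{select}_c(S,j)$ for all occurrences in intervals longer than $\sigma\Lambda^2$.

There are at most $(L+1)n/\Lambda$ marks. Each symbol has at most $n/(\sigma\Lambda^2)$ long intervals, so there are at most $n/\Lambda$ entries of the third kind. If $\Lambda>n$, and in particular if $r=0$, the index is empty and we omit it. Otherwise it has $O(n\log^3n/\Lambda)=O((r+1)\log^3n/\Delta)$ bits, which is at most $r$.

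After the tree is built, each entry can be computed independently in $O(\log n)$ work, by an upward traversal or a binary search among the marks. Using prefix sums for allocation, this adds $O(\sigma+r)$ work and $O(\log n)$ depth to the construction, plus the cost of building one hash table in parallel [13].

**Rank.** Figure 1 shows *refineCount*, which counts the symbols with prefix $v$ among the first $i$ symbols of $S$. Let $v_0,\dots,v_l=v$ be the path from the root, and let $x_j$ be this count for $v_j$. Then $x_0=i$ and $x_{j+1}=\rho_j(x_j)$, where $\rho_j(x)$ is the number of bits leading to $v_{j+1}$ among the first $x$ bits of $v_j$. We extend $\rho_j$ as a constant past the end of the bitmap. It increases by 0 or 1 at each step, and one value costs $O(1)$ reads.

```
 1  procedure refineCount(v, i)
 2    parfor j = 0 to l
 3      a[j] = Λ · (number of marks of v_j in [0, i))
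 4    E = Λ
 5    while E ≥ 1
 6      h = ⌈E/(kL)⌉
 7      parfor j = 0 to l−1 and t = 0 to kL: read ρ_j(a[j] + t·h)
 8      a'[0] = i
 9      for j = 0 to l−1                       ▷ no reads
10        z = largest a[j] + t·h that is at most a'[j]
11        a'[j+1] = max(a[j+1], ρ_j(z))
12      a = a',  E = E/k
13    return a[l]
```
*Figure 1: refineCount narrows the positions on all levels at once.*

Line 3 splits $[0,i)$ into $O(\log n)$ dyadic intervals and looks them up in parallel. This establishes the invariant $a[j]\le x_j\le a[j]+E$ for all $j$.

Within an iteration, we show by induction on $j$ that $a[j]\le a'[j]\le x_j$ and $x_j-a'[j]\le j(h-1)$. This is clear for $j=0$. Since $a'[j]\le a[j]+kLh$, the point $z$ on Line 10 was read on Line 7, and $0\le a'[j]-z\le h-1$. Therefore

$$0\le x_{j+1}-\rho_j(z)\le x_j-z\le(j+1)(h-1),$$

which gives the inductive step. As $L(h-1)<E/k$, Line 12 restores the invariant. When $E<1$ the estimates are exact.

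There are $O(\log\Lambda/\log k)=O(\mu)$ iterations. Each round makes $O(k\log^2n)=O(P/k)$ reads, so $O(k)$ calls can run side by side in $O(\mu)$ rounds in total. A rank query is one call.

**Access.** Suppose that we know a prefix of $S[i]$. For each of its at most $k$ extensions $v$ by $\lfloor\log k\rfloor$ bits (or by all remaining bits), we compute refineCount$(v,i+1)-{}$refineCount$(v,i)$. The difference is 1 for the correct extension and 0 for the others. After $O(\lambda)$ such steps we know $S[i]$.

**Select.** We look up the requested occurrence and the marks on either side of it. This gives either the answer or an interval of length at most $\sigma\Lambda^2$ that contains it. A $k$-ary search with rank queries then finds the answer in $O(\log(\sigma\Lambda^2)/\log k)=O(\lambda+\mu)$ steps.

Each step of access or select takes $O(\mu)$ rounds, and we arrive at the following theorem.

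**Theorem 5.1.** *Assume (1). The standard wavelet tree, with an index of at most $r$ bits, supports rank in $O(\min\{L,\mu\})$ rounds, access in $O(\min\{L,\mu\lambda\})$ rounds, and select in $O(\min\{L,\mu(\mu+\lambda)\})$ rounds. The algorithms are deterministic and read at most $P$ words per round.*

## 6 Extensions

A level of the *wavelet matrix* [8] concatenates the node bitmaps of the same level of the wavelet tree in a different order. The wavelet matrix is therefore level-local, and Theorem 4.2 applies to it unchanged.

A level of a *multiary wavelet tree* [9] of degree $2^\gamma$ is a function of $\gamma$ consecutive binary levels. More generally, suppose that each array may depend on $\gamma\le L/4$ consecutive levels. We insert $\gamma-1$ all-zero levels below every shift and lift, so that each array still depends on at most one table. We take $m=\min\{m_0,\lfloor L/(4\gamma)\rfloor\}$, and replace $2m$ by $2\gamma m$ in the definitions of $F_1$ and $F$. The constructions again use at most $L$ levels, and the size estimates are unchanged. The case analysis for (4) now compares $\gamma m$ with $K$. It shows that Theorem 4.2 holds with the first term $L$ of each minimum replaced by the height $L/\gamma$. So merging levels shortens the sequential traversal, but leaves the second term of each lower bound as it is.

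For *Huffman-shaped wavelet trees* [10], suppose that $r=0$, that $\sigma\le\sqrt n$ divides $n$, and that $P^{100}\le n$, in addition to (1). We build the chains with $n/\sigma$ in place of $n$, and append symbols until each occurs exactly $n/\sigma$ times. By (a), the appended symbols do not depend on $f$. The Huffman tree is then a fixed complete binary tree, and after renaming symbols by their codewords we have the standard wavelet tree. Since $\log(n/\sigma)=\Theta(\log n)$, the lower bounds of Theorem 4.2 hold in the worst case for this variant as well.
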